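# Reconstruction of stochastic neural networks from their output distributions at $n+1$ inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the random field generated by a stochastic neural network (SNN) determines the network. We consider feedforward ReLU networks of any depth with independent Gaussian weights and deterministic biases, whose hidden and output layers have width at least two. We prove that, for almost every such network with an $n$-dimensional input, the output distributions at $n+1$ inputs determine every weight mean, weight variance, and bias, up to permuting and scaling hidden neurons. Fewer inputs do not suffice. The hidden layers may be arbitrarily wider than the output. Additionally, we prove a converse to a robustness bound of Xia and Shen: the Wasserstein errors at these inputs control the parameter error linearly. Consequently, the random field of such a network can be reconstructed on any bounded domain, with squared Wasserstein error $O(N^{-1})$, from $N$ samples at each of $n+1$ inputs.

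## 1. Introduction

Neural networks with random weights are a common tool for uncertainty quantification. They serve as variational approximations in Bayesian learning [3] and as surrogate models for random fields [1, 2]. In the latter setting, the weights are resampled for every observation, and training compares only the distributions of the outputs. It is then unclear how much the data say about the trained means and variances.

We study the feedforward ReLU SNN of Xia and Shen [1]:
$$
z^1=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}z^\ell_++b^{\ell+1}\quad(1\le \ell\le L),\qquad y_x=z^{L+1}. \tag{1.1}
$$
Here $x\in\mathbb R^n$, $z^\ell\in\mathbb R^{H_\ell}$, and $H_{L+1}=d$. Positive parts, squares, and inequalities of vectors are taken componentwise. The weights $w^\ell_{jk}\sim\mathcal N(a^\ell_{jk},(\sigma^\ell_{jk})^2)$ are independent, and the biases are deterministic. Let $\theta=(a,\sigma,b)$, and let $\mu_x$ and $\hat\mu_x$ be the laws of $y_x$ under $\theta$ and $\hat\theta$.

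In [1, Appendix C], it is shown that the Wasserstein-2 ($W_2$) distance satisfies
$$
W_2^2(\mu_x,\hat\mu_x)\le C\|\theta-\hat\theta\|^2. \tag{1.2}
$$
Writing the weights of both networks as $a+\sigma Z$ with the same standard normal variables shows that $C$ is uniform for bounded $x,\theta,\hat\theta$. We ask whether Eq. (1.2) can be reversed, and how many inputs are needed to reverse it.

For deterministic networks, identifiability has a long history. Fefferman [4] recovered generic tanh networks from the complex singularities of their output. Grohs and Trödler [8] obtained identifiability of tanh networks from a number of inputs proportional to the number of parameters. For ReLU networks, Grillo and Montúfar [7], extending [5, 6], proved that an open set of identifiable parameters exists whenever the input and hidden widths are at least two. This cannot be improved to almost every parameter, because deep ReLU architectures also have open sets of non-identifiable parameters.

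For deep generative models, Kivva et al. [9] identify a piecewise affine decoder up to an affine map, under injectivity conditions and with latent dimension at most the observed dimension. Lee and Gu [10] identify several layers of binary latent variables when the layers shrink away from the observations. These results do not apply to Eq. (1.1), in which every layer adds noise whose variance depends on the preceding layer, and the hidden layers may be much wider than the output. We are not aware of an earlier identifiability theorem for this model.

Our contributions are the following.

1. We prove that, for almost every SNN, the output distribution at one input determines all layers after the first, and the distributions at $n+1$ inputs determine the whole network. We characterize the finite sets of nonzero inputs for which this holds.
2. We reverse Eq. (1.2) on compact parameter sets. This gives a reconstruction rate whose exponent is independent of $n$ and $d$.

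Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Identifiability and stability of SNNs

Throughout this section, $n,L\ge1$ and $H_1,\dots,H_L,d\ge2$. The parameter set $\Theta$ allows all $\sigma^\ell_{jk}\ge0$, and "almost every" refers to Lebesgue measure. We write $A^\ell=(a^\ell_{jk})$ and $S^\ell=(s^\ell_{jk})$, where $s^\ell_{jk}=(\sigma^\ell_{jk})^2$.

**Definition 2.1.** *Scaling* a hidden neuron by $c>0$ multiplies its bias and its incoming means and standard deviations by $c$, and divides its outgoing means and standard deviations by $c$. Two networks are **equivalent** if they have the same architecture and differ by scalings and permutations of hidden neurons. We write $[\theta]$ for the equivalence class of $\theta$.

At a fixed input, $z^1\sim\mathcal N(m,\operatorname{diag}v)$ with $m=A^1x+b^1$ and $v=S^1x^2$. The **core** of the network at $x$ is
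$$
\vartheta=\big(m,v,(A^\ell,S^\ell,b^\ell)_{\ell=2}^{L+1}\big).
$$
It determines $\mu_x$. Equivalence of cores is defined in the same way.

Equivalent cores have the same output law. Our first result gives the converse.

**Theorem 2.2.** For each architecture there is a Borel set $\mathcal G$ of cores, with null complement, that has the following property. Let $\vartheta\in\mathcal G$, and let $\hat\vartheta$ be either

- any core of the same architecture, possibly with vanishing variances, or
- a member of the set $\mathcal G$ of any architecture.

If $\vartheta$ and $\hat\vartheta$ have the same output law, then they are equivalent.

For example, one distribution on $\mathbb R^2$ determines the depth, the widths, and the parameters of a generic core of any size.

The proof, given in Appendices A and B, has three steps.

1. The high-frequency expansion of the characteristic function has one pair of complex branch points for each neuron of the last hidden layer. They reveal the last layer. They also reveal the distribution function of $z^L$ along the coordinate axes near the origin.
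2. These functions of one variable leave only countably many candidates for the law of $z^L$.
3. The list of candidates does not depend on the last layer, so almost every last layer separates the true law from all the others. Induction on the depth then applies.

Reading parameters from complex singularities is an idea of [4], although the singularities here are of a different kind. Separating laws by one generic projection is in the spirit of [11]. Proving a generic statement by checking a determinant at a special parameter is standard; see, e.g., [12].

**Definition 2.3.** A finite set $X\subset\mathbb R^n\setminus\{0\}$ is **spanning** if the vectors $(1,x)$, $x\in X$, span $\mathbb R^{n+1}$ and the vectors $x^2$, $x\in X$, span $\mathbb R^n$.

Every spanning set has at least $n+1$ points, and $\{e_1,\dots,e_n,-e_1\}$ is spanning.

**Theorem 2.4.** Let $X\subset\mathbb R^n\setminus\{0\}$ be finite and nonempty. For each architecture there is a set $G_X\subset\Theta$, with null complement, such that the following holds for every $\theta\in G_X$.

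1. Suppose $X$ is spanning. If $\hat\theta$ lies in $\Theta$, or in the set $G_X$ of any architecture, and $\hat\mu_x=\mu_x$ for all $x\in X$, then $\hat\theta\in[\theta]$.
2. Suppose $X$ is not spanning. Then a continuum of pairwise inequivalent networks has the same output laws as $\theta$ on $X$.

Next, we reverse Eq. (1.2).

**Theorem 2.5.** Let $X$ be spanning, let $\theta\in G_X$, let $K\subset\Theta$ be compact, and let $D\subset\mathbb R^n$ be bounded. There is a constant $C$ such that, for all $\hat\theta\in K$,
$$
\operatorname{dist}(\hat\theta,[\theta])^2+\sup_{x\in D}W_2^2(\mu_x,\hat\mu_x)\le C\sum_{x\in X}W_2^2(\mu_x,\hat\mu_x). \tag{2.1}
$$
Furthermore, let $\nu$ be an absolutely continuous probability measure on $D$. For almost every $\theta$ and every compact $K$, there is a constant $C$ such that, for all $\hat\theta\in K$,
$$
C^{-1}\operatorname{dist}(\hat\theta,[\theta])^2\le\int_DW_2^2(\mu_x,\hat\mu_x)\,\nu(\mathrm dx)\le C\operatorname{dist}(\hat\theta,[\theta])^2. \tag{2.2}
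$$

The integral in Eq. (2.2) is the quantity that the local squared $W_2$ loss of [1, 2] approximates.

Finally, suppose that we observe $N$ independent outputs at each $x\in X$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\chi_\theta\in L^2(\gamma)^X$ collect the characteristic functions of $\mu_x$, $x\in X$, and let $\chi^{\mathrm e}$ be its empirical counterpart. We use a classical minimum-distance estimator (cf. [13]).

**Corollary 2.6.** In the setting of Eq. (2.1), suppose that $\theta\in K$. Let $\hat\theta$ be a measurable minimizer of $\|\chi_{\hat\theta}-\chi^{\mathrm e}\|$ over $K$. Then, with $C$ independent of $N$,
$$
\mathbb E\Big[\operatorname{dist}(\hat\theta,[\theta])^2+\sup_{x\in D}W_2^2(\mu_x,\hat\mu_x)\Big]\le \frac CN .
$$

Theorems 2.4 and 2.5 and Corollary 2.6 are proved in Appendix C. Unlike the generalization bounds in [1], the corollary assumes that the data come from an SNN. In return, it needs no heterogeneity of the noise and applies at inputs far from all the data.

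## 3. Examples

**Example 3.1.** Take $n=2$, $d=3$, and four hidden layers of width 40, which are layer sizes used in the first experiment of [1]. The model in Eq. (1.1) then has 10,003 parameters modulo scaling. For almost every network, they are determined by the laws at the three inputs $(1,0)$, $(0,1)$, and $(-1,0)$. The deterministic network of this shape has 5,003 parameters modulo scaling. By a dimension count, identifying an open set of them requires at least 1,668 inputs.

**Example 3.2.** Suppose that a neuron in the second hidden layer has negative incoming means and a negative bias. When $\sigma=0$, it is never active, so its parameters cannot be recovered even from all inputs. This condition defines an open set of means and biases. Theorem 2.4 shows that, once the weights are noisy, almost every network satisfying it is identifiable.

**Example 3.3.** The exceptional set in Theorem 2.4 can contain networks whose variances are all positive. Let $n=L=1$, $H_1=2$, and $X=\{1,-1\}$. Give the two hidden neurons the same incoming variance and the same outgoing parameters. Compare the network with $\mathbb E z^1=(x,-x)$ to the one with $\mathbb E z^1=(1,-1)$. Their cores coincide at $x=1$ and differ by a permutation at $x=-1$, but the networks are not equivalent.

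## 4. Summary and conclusion

We showed that almost every ReLU SNN is determined, up to scalings and permutations, by its output distributions at $n+1$ inputs, and that this number is optimal. We also showed that the averaged squared $W_2$ distance grows quadratically away from the true equivalence class.

Our constants and exceptional sets are not explicit, and the proof does not provide an efficient algorithm. It would be useful to know how the constant in Eq. (2.1) grows with the depth. Scalar outputs, residual connections, and the ELU activation used in the experiments of [1] are not covered and remain to be studied.

## Appendix A. Proof for Theorem 2.2

Variances are positive unless stated otherwise. We allow cores of depth $L=0$, whose output is $z^1$. Appendix B also uses auxiliary cores with a single output. A dot denotes the derivative along a tangent vector $\dot\vartheta$. We introduce the following notation.

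**(a)** A *chamber* is the set of cores of one architecture whose biases are nonzero and have prescribed signs. Chambers are open and connected.

**(b)** Every scaling orbit meets the slice $\Sigma=\{s^\ell_{1k}=1\text{ for all }\ell\ge2\text{ and all }k\}$ exactly once and transversally, as one sees by normalizing from the last hidden layer backwards. Let $\kappa=\dim\Sigma$, which is the number of parameters minus the number of hidden neurons. Tangent vectors to the orbits are called *scaling directions*.

**(c)** The *rank* of a family of scaling-invariant functions of $\vartheta$ is the dimension of the span of their differentials. The rank is *full* if it equals $\kappa$, that is, if only scaling directions annihilate the family.

We use two facts about finite families of functions that depend on a parameter. Both follow by considering a nonzero minor of their values.

- **(F1)** If the dependence is analytic on a connected open set, linear independence at one parameter implies linear independence at almost every parameter.
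- **(F2)** If the functions, after multiplication by nonzero constants, converge pointwise to linearly independent functions, then they are eventually linearly independent.

Let $z\in\mathbb R^H$ be the output of a core in a given chamber, and let $b$ be its output bias. Dividing each $z^\ell_j$, $\ell\ge2$, by $|b^\ell_j|$ turns all biases into $\pm1$. Hence
$$
z_k=|b_k|\,\Psi_k(\Gamma), \tag{A.1}
$$
where $\Psi$ is a fixed map of polynomial growth and $\Gamma$ is a nondegenerate Gaussian vector whose means and variances are rational in $\vartheta$. Dividing only the hidden neurons likewise represents $z-b$ as a fixed function of such a Gaussian vector.

If $f$ is smooth on each open orthant, with derivatives of polynomial growth, then Eq. (A.1) gives
$$
\big(\mathbb Ef(z)\big)^{\boldsymbol\cdot}=\mathbb E\Big[\Xi f(z)+\sum_k\frac{\dot b_k}{b_k}z_k\partial_kf(z)\Big]. \tag{A.2}
$$
Here $\Xi$ is the derivative of the log-density of $\Gamma$. Its $L^2$ norm is bounded by a polynomial in the parameters, the inverse variances, and the inverse biases. When $L=0$, the factor $|b_k|$ and the last sum are absent.

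**Lemma A.1.** Let $F(u)=\mathbb P(z\le u)$. On each chamber the following statements hold.

1. For a polynomial $R$ and a vector $\lambda\ge0$, the quantity $\mathbb E[R(z_+)e^{-\lambda\cdot z_+}]$ is analytic in $\vartheta$. For $L\ge1$ and bounded measurable $f$, so is $\mathbb Ef(z-b)$, and its derivative is the integral of $f$ against a finite signed measure.
2. For $L\ge1$, the law of $z$ consists of an atom at $b$ and a density $p$. For $u\ne b$, $p(u)$ is positive and jointly analytic in $(\vartheta,u)$. Moreover, $p(u)\to\infty$ as $u\to b$.
3. $F$ is jointly analytic wherever $u_j<b_j$ for some $j$, or $u_j>b_j$ for all $j$, and everywhere if $L=0$. In particular, $F$ is analytic near $0$. Also, $\partial_kF(0)>0$.
4. For $H\ge2$, the law of $z_+$ determines the law of $z$ among all cores with nonzero biases.

*Proof.* Statement 1 follows from the two representations above, because a Gaussian density is holomorphic in its means and variances, with a locally uniform Gaussian majorant.

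Let $L\ge1$ and $h=z^L_+$. By induction, $z^L$ has a positive continuous density near $0$, so $\mathbb P(h=0)>0$. This event produces the atom. Given $h\ne0$, the conditional density and distribution function of $z$ are
$$
\prod_j\frac{\varphi(\tau_j)}{\sqrt{s_j\cdot h^2}}\quad\text{and}\quad\prod_j\Phi(\tau_j),\qquad \tau_j=\frac{u_j-b_j-a_j\cdot h}{\sqrt{s_j\cdot h^2}} .
$$
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $a_j,s_j$ are rows of the last layer.

Let $u$ and the last layer vary in a complex $\eta$-neighborhood of a real point. Then $\tau_j$ moves by $O(\eta(1+\|h\|^{-1}))$. If $u_j\neq b_j$ and $h$ is small, its value at the real point has the sign of $u_j-b_j$ and size at least $c/\|h\|$. For real $t,t'$, we have
$$
|\varphi(t+it')|=e^{t'^2/2}\varphi(t),\qquad|\Phi(t+it')|\le e^{t'^2/2}\Phi(t),\qquad|1-\Phi(t+it')|\le e^{t'^2/2}\Phi(-t).
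$$
Hence, near the points specified in statements 2 and 3, the respective conditional quantities are bounded uniformly in $h$ when $\eta$ is small. At the points in statement 3, the contribution of $h=0$ is locally constant in $u-b$. Normalizing the hidden biases and integrating over $h$ gives joint analyticity. The positivity claims follow from the same formulas.

By Fatou's lemma, $\liminf_{u\to b}p(u)\ge c\,\mathbb E[\|h\|^{-H};h\ne0]$. This expectation is infinite, already on the event that only $z^L_1$ is positive.

For statement 4, two such densities that agree on the positive orthant agree on the connected set obtained by removing the atoms from $\mathbb R^H$. By statement 2, the density determines the mass and position of the atom, if there is one. ∎

Call a layer *separated* if, for every pair of rows $j\ne j'$, the numbers $a_{jk}/\sqrt{s_{jk}}$ are nonzero and distinct as $k$ varies, and so are the numbers $s_{jk}/s_{j'k}$.

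**Lemma A.2.** Suppose that two cores of positive depth, with nonzero biases and separated last layers, have the same output law on $\mathbb R^d$, $d\ge2$. Then their last hidden layers have the same width. After permuting and scaling that layer in the second core, the last layers coincide, and
$$
\partial_k^rF(0)=\partial_k^r\hat F(0)\qquad\text{for all }k\text{ and all }r\ge0,
$$
where $F$ and $\hat F$ are the distribution functions of the last hidden pre-activations.

*Proof.* Let $y$ be the output and $z$ the last hidden pre-activation of the first core. The atoms show that the output biases agree; call them $b$. Scale both cores so that $s_{1k}=\hat s_{1k}=1$ in the last layer. Fix a row $j\ge2$ and set
$$
\alpha_k=a_{1k}+a_{jk}\eta,\qquad q_k=1+s_{jk}\eta^2,\qquad \psi_k(u)=e^{i\alpha_ku-q_ku^2/2}.
$$
For real $\eta$ and $T>0$, we have $\psi_k(T(z_k)_+)=-\int_0^\infty\psi_k'(u)\mathbf 1_{\{z_k\le u/T\}}\mathrm du$. Therefore,
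$$
\mathbb Ee^{iT(e_1+\eta e_j)\cdot(y-b)}=\int_{u\ge0}F(u/T)\prod_k\big(-\psi_k'(u_k)\big)\,\mathrm du .
$$
Since $F$ is bounded and smooth near $0$, Taylor's formula gives an asymptotic expansion as $T\to\infty$. The coefficient of $T^{-r}$ is
$$
C_r(\eta)=\sum_{|\beta|=r}\partial^\beta F(0)\prod_kg_{k,\beta_k}(\eta),
$$
where $g_{k,0}=1$ and, for $r\ge1$,
$$
g_{k,r}=q_k^{-r/2}E_r\big(\alpha_kq_k^{-1/2}\big),\qquad E_r(w)=\int_0^\infty\frac{u^{r-1}}{(r-1)!}e^{iwu-u^2/2}\,\mathrm du .
$$
Equality of the laws gives $C_r=\hat C_r$. Each $E_r$ is entire, so these identities continue from $\operatorname{Re}\eta>0$ along every path that avoids the zeros of the $q_k$ and $\hat q_k$.

The zeros $\eta_k=i s_{jk}^{-1/2}$ are distinct, and $\alpha_k(\eta_k)\ne0$. A small loop around $\eta_k$ reverses the sign of $q_k^{1/2}$. The functions $g_{k',r}$ with $k'\ne k$ are holomorphic inside this loop. For $r\ge1$, the value of $g_{k,r}$ before the loop minus its value after the loop is
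$$
q_k^{-r/2}\int_{\mathbb R}\frac{u^{r-1}}{(r-1)!}e^{i\alpha_kq_k^{-1/2}u-u^2/2}\mathrm du=\sqrt{\frac{2\pi}{q_k}}\;e^{-\alpha_k^2/(2q_k)}\;\frac{\mathbb E\big(i\alpha_k/q_k+Zq_k^{-1/2}\big)^{r-1}}{(r-1)!}, \tag{A.3}
$$
where $Z\sim\mathcal N(0,1)$. We call this difference the jump. The last factor is rational in $\eta$, with a pole of order exactly $r-1$ at $\eta_k$.

First take $r=1$. Since $\partial_kF(0)>0$, the points of the upper half-plane at which $C_1$ has a nonzero jump are exactly the $\eta_k$. Hence the widths agree, and $q_k=\hat q_k$ after a permutation. Comparing the jumps gives
$$
\partial_kF(0)e^{-\alpha_k^2/(2q_k)}=\partial_k\hat F(0)e^{-\hat\alpha_k^2/(2q_k)}.
$$
Thus $(\alpha_k-\hat\alpha_k)(\alpha_k+\hat\alpha_k)$ is a constant multiple of $q_k$. Since $q_k$ is irreducible over $\mathbb R$, the constant is zero. We obtain $\hat\alpha_k=\pm\alpha_k$ and $\partial_kF(0)=\partial_k\hat F(0)$.

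Suppose that $\hat\alpha_k=-\alpha_k$. Write $E_1(w)-E_1(-w)=wE(w^2)$, where $E$ is entire and $E(0)=2i$. The identity $C_1=\hat C_1$ shows that
$$
g_{k,1}-\hat g_{k,1}=(\alpha_k/q_k)\,E(\alpha_k^2/q_k)
$$
is bounded near $\eta_k$. As $\alpha_k^2/q_k$ has a pole there, $E$ tends to zero at infinity. This contradicts Liouville's theorem, so $\hat\alpha_k=\alpha_k$.

The numbers $a_{1k}$ are distinct, so the permutation is the same for every $j$. Hence the last layers coincide.

Finally, let $r\ge2$. Take the jump at $\eta_k$ of
$$
\sum_{|\beta|=r}\partial^\beta(F-\hat F)(0)\prod_{k'}g_{k',\beta_{k'}}=0,
$$
and divide by the first two factors on the right of Eq. (A.3). Only $\beta=re_k$ contributes a pole of order $r-1$, so $\partial_k^r(F-\hat F)(0)=0$. The case $r=0$ is the identity $C_0=\hat C_0$. ∎

We call the numbers $\partial_k^rF(0)$, where $F$ is the distribution function of the output of a core, the *axis data* of that core. The following proposition is proved in Appendix B.

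**Proposition A.3.** If all hidden and output widths are at least two, then the axis data have full rank at almost every core.

Full rank of the axis data implies full rank of the characteristic function $\chi(\xi)=\mathbb Ee^{i\xi\cdot z}$. This is clear for $L=0$. For $L\ge1$, we have
$$
\dot\chi=i(\xi\cdot\dot b)\chi+e^{i\xi\cdot b}\omega(\xi),
$$
where $\omega$ is the Fourier transform of the finite measure in Lemma A.1(1). As $\xi\to\infty$, $|\chi|$ tends to the mass of the atom, while $\omega$ stays bounded. Hence $\dot\chi=0$ forces $\dot b=0$ and $\omega=0$, and therefore $\dot F=0$.

*Proof of Theorem 2.2.* Call a core *regular* if its biases are nonzero, its layers are separated, and each of its truncations, with output $z^\ell$ for $1\le\ell\le L+1$, has axis data of full rank. Regular cores form an open set with null complement. Regularity is preserved by permuting and scaling hidden or output neurons.

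**Step 1: regular competitors.** We prove by induction on $L$ that almost every core has the following property.

> **(U)** Every regular core, of any architecture, with the same output law is equivalent to it.

The set on which (U) fails is a countable union of projections of Borel sets. It is therefore Lebesgue measurable, and Fubini's theorem applies to it.

For $L=0$, the absence of an atom forces the competitor to have depth zero, and the law determines $(m,v)$.

For $L\ge1$, fix a regular core $\vartheta'$ of depth $L-1$ that satisfies (U), and call its output $z$. Consider all regular cores with the same axis data as $\vartheta'$. Within the slice $\Sigma$ of each architecture, they are isolated, by the inverse function theorem. Their output laws thus form a countable set $\mathcal C$.

Let $\hat z$ have a law in $\mathcal C$ different from that of $z$. By Lemma A.1(4), $z_+$ and $\hat z_+$ have different characteristic functions. The function
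$$
(a,s)\longmapsto\mathbb Ee^{ia\cdot z_+-s\cdot z_+^2/2}-\mathbb Ee^{ia\cdot\hat z_+-s\cdot\hat z_+^2/2},\qquad s>0, \tag{A.4}
$$
is a Gaussian smoothing of their difference. It is therefore analytic, and letting $s\to0$ shows that it is not identically zero. Consequently, almost every last layer is separated and has a first row $(a,s)$ at which none of the countably many functions in Eq. (A.4) vanishes.

Append such a layer to $\vartheta'$, and consider a regular competitor with the same output law. It has positive depth because that law has an atom. By Lemma A.2, we may assume that it has the same last layer, and that its truncation $\hat\vartheta'$ has an output law in $\mathcal C$. Equality of the output laws makes Eq. (A.4) vanish at the first row. Hence $\hat\vartheta'$ and $\vartheta'$ have the same output law, and (U) for $\vartheta'$ completes the induction.

**Step 2: other competitors of the same architecture.** Now allow vanishing variances. Describe each hidden neuron by the vector of its incoming means, incoming standard deviations, and bias, or by $(m_j,\sqrt{v_j})$ in the first layer. Starting from the first layer, scale these vectors to unit length. A neuron whose vector is zero can be replaced by one with a unit vector and zero outgoing parameters.

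Thus the law of every non-regular core is the law of a non-regular point of the resulting normalized set $\bar\Sigma$. This set is a $\kappa$-dimensional manifold with corners. Its non-regular points form a null subset, because the non-regular cores form a scaling-invariant null set.

Near a regular point of $\Sigma$, some $\kappa$ real or imaginary parts of values of $\chi$ form a chart $\Lambda$. By the coupling behind Eq. (1.2), $\Lambda$ is locally Lipschitz on all of $\bar\Sigma$. It therefore maps the non-regular points to a null subset of $\mathbb R^\kappa$. Countably many such charts cover the regular part of $\Sigma$. Hence almost no core shares its law with a non-regular core of the same architecture.

Take $\mathcal G$ to be a Borel set of full measure consisting of regular cores that satisfy the conclusions of both steps. ∎

## Appendix B. Proof for Proposition A.3

The output law need not be analytic across $b^\ell_j=0$, so we must find a point of full rank in every chamber. We do this by adding neurons one at a time.

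For a core $\vartheta$ with output $z\in\mathbb R^H$, let $h=z_+$ and $Y=\sum_kh_k$. Define the following functions of $\lambda>0$:
$$
M=\mathbb Ee^{-\lambda Y},\qquad B_k=\lambda^2\,\mathbb E[h_k^2e^{-\lambda Y}],\qquad Q=\lambda\,\mathbb E[e^{-\lambda Y};Y>0]=\lambda(M-F(0)).
$$
They are analytic on chambers. Call $\vartheta$ *nondegenerate* if
$$
\dot M+\sum_{k=1}^Hc_kB_k+c_0Q=0 \tag{B.1}
$$
forces $c_0=\dots=c_H=0$ and forces $\dot\vartheta$ to be a scaling direction. Equivalently, the partial derivatives of $M$, the $B_k$, and $Q$ span a space of dimension $\kappa+H+1$.

For a *row* $\rho=(a,s,b)$, we append to $\vartheta$ the neuron $\zeta_\rho=w\cdot h+b$, where $w\sim\mathcal N(a,\operatorname{diag}s)$. Different appended neurons have independent weights. If $\kappa$ refers to $\vartheta$, then the core with $J$ appended outputs has slice dimension
$$
\kappa_J=\kappa+H+1+(J-1)(2H+1). \tag{B.2}
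$$

**Lemma B.1.** Let $\vartheta$ be nondegenerate. As $\rho\to(\mathbf 1,0,0)$, the differentials in $(\vartheta,\rho)$ of $\mathbb Ef(\zeta_\rho)$, for $f\in C_c^\infty(0,\infty)$, converge. The limits have rank $\kappa_1$, and their restrictions to the row variables have rank $2H+1$.

*Proof.* We have $\partial_{s_k}\mathbb Ef(\zeta_\rho)=\frac12\mathbb E[h_k^2f''(\zeta_\rho)]$. Together with Eq. (A.2) and dominated convergence, this gives the convergence. In a direction with $\dot a=0$, the limit is
$$
\big(\mathbb Ef(Y)\big)^{\boldsymbol\cdot}+\tfrac12\sum_k\dot s_k\,\mathbb E[h_k^2f''(Y)]+\dot b\,\mathbb E[f'(Y);Y>0].
$$
Suppose that it vanishes for all $f\in C_c^\infty(0,\infty)$. Cut off $e^{-\lambda y}-1$ near $0$ and $\infty$ so that $f$, $f'$, and $y^2f''$ remain uniformly bounded. Since $h_k\le Y$, dominated convergence gives
$$
\dot M+\tfrac12\sum_k\dot s_kB_k-\dot bQ=0.
$$
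Hence $\dot s=0$, $\dot b=0$, and $\dot\vartheta$ is a scaling direction. This proves the first rank claim.

In the limit, varying $a_k$ has the same effect as scaling the output $z_k$. If the limits annihilate a pure row variation, it follows that $\dot s=0$, $\dot b=0$, and that scaling the outputs at rates $\dot a$ is a scaling direction of the hidden neurons. Such directions preserve each $\mathbb Ez_k^2$, so $\dot a=0$. ∎

Next, fix a first row $\rho_1$ and write $\zeta_1=\zeta_{\rho_1}$. For another row $\rho$, let $U(\rho)$ be the list of the $2H+2$ functions
$$
\lambda\,\nabla_\rho\mathbb E\big[(\zeta_\rho)_+e^{-\lambda(\zeta_1)_+}\big],\qquad\lambda^2\,\mathbb E\big[(\zeta_\rho)_+^2e^{-\lambda(\zeta_1)_+}\big].
$$

**Lemma B.2.** For almost every $(\vartheta,\rho_1)$, the following holds. Given a finite-dimensional space $V$ of functions of $\lambda$ and a sign, there is a row $\rho$, with bias of that sign, such that $U(\rho)$ is linearly independent modulo $V$.

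*Proof.* We have $(-t)_+=t_+-t$ and $(-t)_+^2=t^2-t_+^2$. Thus the entries of $U(a,s,b)$ and $U(-a,s,-b)$ agree up to sign, modulo the functions $\lambda^r\mathbb E[R(h)e^{-\lambda(\zeta_1)_+}]$ with $r\in\{1,2\}$ and $\deg R\le2$. After enlarging $V$, it suffices to consider negative biases.

We show that, for each $J$ and almost every $(\vartheta,\rho_1)$, there are $J$ rows with negative biases whose lists are jointly independent. If $J>\dim V$, then the span of one of these lists meets $V$ trivially, which proves the lemma. By (F1), one example in each chamber suffices. We obtain it from (F2) through three successive limits.

First, let $\rho_1\to(\mathbf 1,0,0)$, and let $z$ converge to a vector of independent variables $z_k\sim\mathcal N(-kT,T)$, where $T>0$. This is possible in every chamber. Indeed, suitable means and vanishing variances make each hidden layer converge to $\mathbf 1$, and the weights feeding $z$ can then produce any Gaussian law with independent coordinates.

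The entries of $U(\rho)$ have the form $\lambda\mathbb E[u(h)e^{-\lambda(\zeta_1)_+}]$, where $u$ is one of
$$
\mathbb P(\zeta_\rho>0\mid h),\qquad h_k\mathbb P(\zeta_\rho>0\mid h),\qquad\tfrac12h_k^2\varphi_\rho(h),\qquad\lambda\,\mathbb E[(\zeta_\rho)_+^2\mid h].
$$
Here $\varphi_\rho(h)$ is the conditional density of $\zeta_\rho$ at zero, with $\varphi_\rho(0)=0$. These functions are continuous and grow polynomially, so the entries converge.

Second, let $\rho\to(e_1,0,-t)$ with $t>0$, sending $s_1$ to zero last. While $s_1$ is fixed, $\varphi_\rho$ is uniformly bounded. Once the other variances vanish, a change of variables gives, for continuous rapidly decreasing $g$,
$$
\int_0^\infty g(h_1)\varphi_\rho(h)\,\mathrm dh_1=\mathbb E\big[g(t/w_1)/w_1;\,w_1>0\big]\longrightarrow g(t).
$$
The entries therefore converge to $\lambda\mathbb E[u(h)e^{-\lambda Y}]$, where $u$ is one of
$$
\mathbf 1_{\{h_1>t\}},\qquad h_k\mathbf 1_{\{h_1>t\}},\qquad\tfrac12h_k^2\delta(h_1-t),\qquad\lambda(h_1-t)_+^2 .
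$$

Third, let $T\to\infty$. Then $\mathbb P(z_k>0)\to0$, and the density of $z_k$ on $(0,\infty)$ is proportional to $e^{-ku-u^2/(2T)}$. After multiplication by positive constants, the entries converge to $\lambda e^{-\lambda t}$ times
$$
\frac1{\lambda+1},\qquad\frac t{\lambda+1}+\frac1{(\lambda+1)^2},\qquad 1,\qquad\frac\lambda{(\lambda+1)^3},
$$
and, for $2\le k\le H$,
$$
\frac1{(\lambda+1)(\lambda+k)^2},\qquad\frac1{(\lambda+k)^3}.
$$
These $2H+2$ rational functions are independent, as one sees from the poles at $-k$ for $k\ge2$, and then from the pole at $-1$. Exponentials $e^{-\lambda t}$ with distinct $t$ are independent over the rational functions. Choosing $J$ distinct values of $t$ completes the proof. ∎

**Lemma B.3.** Almost every core whose hidden and output widths are at least two is nondegenerate.

*Proof.* We use induction on the depth. By (F1), one example in each chamber suffices.

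**Depth zero.** Choose distinct $v_k$. Let $p_k$ be the density of $z_k$, and let $\phi_k(\lambda)=\mathbb Ee^{-\lambda h_k}$. Each $\phi_k$ is entire, and $M=\prod_k\phi_k$. For $I_r=\int_0^\infty u^re^{-\lambda u}p_k(u)\,\mathrm du$, integration by parts gives
$$
I_{r+1}=(m_k-v_k\lambda)I_r+v_krI_{r-1}+v_kp_k(0)\mathbf 1_{\{r=0\}}.
$$
Since $\phi_k-I_0$ is constant, we can write
$$
\dot\phi_k+c_k\lambda^2\phi_k''=P_k\phi_k+R_k \tag{B.3}
$$
with polynomials $P_k,R_k$. Dividing Eq. (B.1) by $M$ gives, for all real $\lambda$,
$$
\Big(c_0\lambda+\sum_kP_k\Big)+\sum_k\frac{R_k}{\phi_k}-\frac{c_0F(0)\lambda}{M}=0 .
$$
As $\lambda\to-\infty$, we have $\log\phi_k\sim v_k\lambda^2/2$. Since $H\ge2$, the numbers $0,v_1,\dots,v_H,\sum_kv_k$ are distinct. Comparing rates of decay gives $c_0=0$ and $R_k=0$.

The left side of Eq. (B.3) is bounded as $\lambda\to+\infty$ and vanishes at $\lambda=0$, while $\phi_k(+\infty)>0$. Hence $P_k=0$. Inverting the Laplace transform gives $\dot p_k+c_k(u^2p_k)''=0$ on $(0,\infty)$. After division by $p_k$, this is a polynomial identity. Its quartic term gives $c_k=0$, and then $\dot m_k=\dot v_k=0$.

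**The first appended neuron.** Assume the claim for the architecture of $\vartheta$. Let $p$ be the density of $\zeta_1-b_1$ on $(0,\infty)$, which does not depend on $b_1$. By Lemma B.1, (F2), and (F1), the following holds for almost every $(\vartheta,a_1,s_1)$: a variation with $\dot b_1=0$ and $\dot p=0$ is a scaling direction. Fix such a point.

Let $V_0$ be the space of all functions $\dot p-\dot b_1p'$. By Lemma A.1, each $\dot p$ is integrable, while $p(0+)=\infty$. Hence $p'$ is not integrable near $0$. Also, $p''\notin V_0$: otherwise $p'+\dot b_1p$, and hence $p$, would be bounded near $0$. It follows that $((u+b_1)^2p)''$, viewed modulo $V_0$, is a nonzero quadratic polynomial in $b_1$. Choose $b_1\neq0$ away from its at most two zeros.

Let $\tilde M=\mathbb Ee^{-\lambda(\zeta_1)_+}$ and $\tilde B=\lambda^2\mathbb E[(\zeta_1)_+^2e^{-\lambda(\zeta_1)_+}]$. Suppose that $\dot{\tilde M}+c\tilde B+c'\lambda=0$. Inverting the Laplace transform gives
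$$
\dot p-\dot b_1p'+c\big((u+b_1)^2p\big)''=0
$$
for large $u$, and hence for all $u>0$ by analyticity. We obtain successively $c=0$, $\dot b_1=0$, and $\dot p=0$. The variation is thus a scaling direction, and $c'=0$.

Therefore, for almost every $(\vartheta,\rho_1)$, the partial derivatives of $\tilde M$, together with $\tilde B$ and $\lambda$, span a space $V$ of dimension $\kappa_1+2$.

**The remaining neurons.** Let $J\ge2$, and choose $(\vartheta,\rho_1)$ to satisfy Lemma B.2 as well. Successively choose rows $\rho_2,\dots,\rho_J$, with the prescribed bias signs, whose lists are jointly independent modulo $V$. Write $\zeta_j=\zeta_{\rho_j}$, and consider the core with output $(\zeta_1,\epsilon\zeta_2,\dots,\epsilon\zeta_J)$. It lies in the prescribed chamber for every $\epsilon>0$.

Now let $Y,M,B_j,Q$ refer to this core. By Eq. (A.1), $M$ is jointly smooth in $(\vartheta,\rho_1,\dots,\rho_J)$ and $\epsilon\in[0,1]$. As $\epsilon\to0$:

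- $\nabla_{(\vartheta,\rho_1)}M\to\nabla\tilde M$ and $B_1\to\tilde B$;
- $\big(-\epsilon^{-1}\nabla_{\rho_j}M,\ \epsilon^{-2}B_j\big)\to U(\rho_j)$ for $j\ge2$;
- $Q+\partial_{b_1}M=\lambda\mathbb E[e^{-\lambda Y};\zeta_1\le0<Y]\to\lambda\,\mathbb P(\zeta_1\le0<\max_{j\ge2}\zeta_j)$, a positive multiple of $\lambda$.

The limits span a space of dimension $\kappa_1+2+(J-1)(2H+2)=\kappa_J+J+1$. By (F2), the core is nondegenerate for small $\epsilon$. ∎

*Proof of Proposition A.3.* At depth zero, a direction that annihilates the axis data annihilates, for all real $t$,
$$
F(te_k)=\Phi\Big(\frac{t-m_k}{\sqrt{v_k}}\Big)\prod_{j\ne k}\mathbb P(z_j\le0).
$$
Letting $t\to\infty$ shows that it annihilates the product over $j\neq k$. Hence $\dot m_k=\dot v_k=0$.

At positive depth, fix a chamber and write the core as $(\vartheta,\rho_1,\dots,\rho_J)$, with outputs $\zeta_1,\dots,\zeta_J$. By Lemma B.3, we may take $\vartheta$ nondegenerate. Choose finitely many test functions that realize both ranks in Lemma B.1, supported in some $[c,C]\subset(0,\infty)$. Set $s_j=\epsilon^2\mathbf 1$ for all $j$, and distinguish two cases.

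- *Some output bias is positive.* Take $a_j=-\mathbf 1$ and $|b_j|=\epsilon$, and put $\tilde\zeta_k=-\zeta_k$. By Lemma A.1(3), $F(te_k)$ is jointly analytic for all $t\le0$.
- *All output biases are negative.* Take $a_j=\mathbf 1$ and $b_j=-2C$, and put $\tilde\zeta_k=\zeta_k+2C$. Then $F(te_k)$ is jointly analytic for all $t>-2C$.

In either case, a direction that annihilates the axis data annihilates $F(te_k)$ on the indicated interval. After integration in $t$, it also annihilates
$$
\mathbb E\big[f(\tilde\zeta_k);\ \zeta_j\le0\text{ for all }j\ne k\big] \tag{B.4}
$$
for each chosen $f$ and each $k$.

The difference between $\mathbb Ef(\tilde\zeta_k)$ and Eq. (B.4) is an expectation over an event on which $\zeta_k\le-c$ and $\max_j\zeta_j>0$. Each $\zeta_j-\zeta_k$ is $\epsilon$ times a random variable with bounded moments of all orders. This event therefore has probability $O(\epsilon^r)$ for every $r$. By Eq. (A.2) and the Cauchy–Schwarz inequality, the differential of the difference tends to zero as $\epsilon\to0$.

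In both cases, the row of $\tilde\zeta_k$ tends to $(\mathbf 1,0,0)$, so Lemma B.1 applies for each $k$. The limits for $k=1$ involve only $(\vartheta,\rho_1)$ and have rank $\kappa_1$. The limits for $k\ge2$ involve only $(\vartheta,\rho_k)$ and have rank $2H+1$ in $\rho_k$. By Eq. (B.2), their total rank is at least $\kappa_J$. Hence the axis data have full rank for small $\epsilon$, and (F1) completes the proof. ∎

## Appendix C. Proofs for Theorems 2.4 and 2.5 and Corollary 2.6

*Proof of Theorem 2.4.* Let $G_X$ consist of the networks with positive variances whose cores at all $x\in X$ lie in $\mathcal G$. For $x\ne0$, the map $(A^1,S^1,b^1)\mapsto(m,v)$ is a submersion, so $G_X$ has null complement.

No nontrivial permutation and scaling of the columns fixes a separated layer. Working backwards from the output, a symmetry applied to $\theta\in G_X$ is therefore determined by its effect on layers $2,\dots,L+1$.

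In case 1, Theorem 2.2 provides, for each $x\in X$, a symmetry carrying one core to the other. Layers $2,\dots,L+1$ do not depend on $x$, so all these symmetries coincide. After applying this symmetry, the two networks agree in those layers, and
$$
(A^1-\hat A^1)x+b^1-\hat b^1=0,\qquad(S^1-\hat S^1)x^2=0\qquad(x\in X). \tag{C.1}
$$
Since $X$ is spanning, the first layers agree too.

In case 2, Eq. (C.1) has a line segment of solutions through the given first layer. Keeping the other layers fixed produces networks with the same cores on $X$. They are pairwise inequivalent, since only the identity symmetry fixes the other layers. ∎

*Proof of Theorem 2.5.* We first prove that
$$
\operatorname{dist}(\hat\theta,[\theta])\le C\|\chi_{\hat\theta}-\chi_\theta\|\qquad(\hat\theta\in K). \tag{C.2}
$$
Let $\theta_*\in[\theta]$. Near $\theta_*$, the map $\hat\theta\mapsto\chi_{\hat\theta}\in L^2(\gamma)^X$ is $C^1$, because its pointwise derivatives are continuous and bounded by $C(1+\|\xi\|)$.

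By the observation following Proposition A.3, a vector in the kernel of its differential induces a scaling direction of the core at each $x\in X$. The scaling rates are determined by layers $2,\dots,L+1$, so they do not depend on $x$. After subtracting this scaling direction, the remaining variation involves only the first layer and solves the linear system in Eq. (C.1). It therefore vanishes.

Thus the map is an immersion on a slice through $\theta_*$ transversal to the orbit. It is also scaling-invariant, so Eq. (C.2) holds in a neighborhood of $\theta_*$. Near a point of $K\setminus[\theta]$, the norm on the right of Eq. (C.2) is bounded away from zero, by Theorem 2.4 and continuity. Compactness of $K$ now gives Eq. (C.2).

For any coupling of $y$ and $\hat y$,
$$
\int\big|\mathbb Ee^{i\xi\cdot y}-\mathbb Ee^{i\xi\cdot\hat y}\big|^2\gamma(\mathrm d\xi)\le\int\mathbb E\big(\xi\cdot(y-\hat y)\big)^2\gamma(\mathrm d\xi)=\mathbb E\|y-\hat y\|^2 .
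$$
Hence $\|\chi_{\hat\theta}-\chi_\theta\|^2\le\sum_{x\in X}W_2^2(\mu_x,\hat\mu_x)$.

The set $[\theta]$ is closed by Theorem 2.4, and its nearest points to $K$ form a bounded set. Applying Eq. (1.2) to those points gives
$$
\sup_{x\in D}W_2^2(\mu_x,\hat\mu_x)\le C\operatorname{dist}(\hat\theta,[\theta])^2. \tag{C.3}
$$
This proves Eq. (2.1) and the upper bound in Eq. (2.2).

For the lower bound, let $X$ consist of $n+1$ independent samples from $\nu$. It is almost surely spanning. By Fubini's theorem, almost every $\theta$ lies in $G_X$ almost surely. For such a $\theta$, define
$$
c(X)=\min\Big\{1,\ \inf_{\hat\theta\in K\setminus[\theta]}\frac{\sum_{x\in X}W_2^2(\mu_x,\hat\mu_x)}{\operatorname{dist}(\hat\theta,[\theta])^2}\Big\}.
$$
This function is upper semicontinuous in the sample points, and it is almost surely positive by Eq. (2.1). Taking expectations gives
$$
(n+1)\int_DW_2^2(\mu_x,\hat\mu_x)\,\nu(\mathrm dx)\ge\mathbb E[c(X)]\operatorname{dist}(\hat\theta,[\theta])^2 ,
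$$
which is the required bound. ∎

*Proof of Corollary 2.6.* Minimality gives $\|\chi_{\hat\theta}-\chi_\theta\|\le2\|\chi^{\mathrm e}-\chi_\theta\|$. Each value of an empirical characteristic function has variance at most $1/N$, so $\mathbb E\|\chi^{\mathrm e}-\chi_\theta\|^2\le|X|/N$. The claim follows from Eqs. (C.2) and (C.3). ∎
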